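# A Short Proof of the Likelihood Bound for Randomized Lexicographic Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohli, Boughanmi, and Kohli (2019) infer a lexicographic rule from paired comparisons using a randomized algorithm whose parameters maximize a likelihood. For alternatives with one level of each attribute, their main theorem bounds the performance ratio from below by the geometric mean of the fitted probabilities plus a dispersion term. Its proof cites an inequality of Pinelis, which rests on the theory of Tchebycheff–Markoff systems. We give a self-contained proof of the theorem, with the same constants, from a single application of Jensen's inequality. We also give a short proof of their equivalence between the discrete problem and maximizing the expected value of the algorithm, with limits of parameter vectors admitted as solutions.

**Keywords:** lexicographic rules • randomized algorithms • maximum likelihood • arithmetic and geometric means

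## 1. Introduction

A traveler booking a flight may favor nonstop service, break ties in favor of a morning departure, and break any remaining ties by airline. An analyst sees only which flights were preferred to which others. *Lexicographic inference* asks for a priority order of the features that explains as many of these comparisons as possible.

Kohli, Boughanmi, and Kohli (2019), hereafter KBK, showed that this problem is NP-hard. They proposed giving each feature a score, perturbing the scores at random, and sorting. Their main guarantee (their Theorem 3) bounds the performance of this algorithm when the scores maximize a likelihood. The difficult step is a refinement of the arithmetic–geometric mean inequality, which they quote from Pinelis (2015).

We consider KBK's model, in which each alternative has one level of each attribute and the two alternatives in a comparison have different profiles. We obtain the following results.

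(1) We prove KBK's performance bound, including the refinement on which it depends (Theorem 2). The only analytic tools are Jensen's inequality and the series for the logarithm. The bound holds for every solution whose likelihood is at least that of equal scores, and so in particular for a maximum likelihood solution.

(2) We prove KBK's equivalence between the discrete and expected value problems (their Theorem 2, our Theorem 1). As in their proof, the optimum is reached as a limit of score vectors. We do not need their formula for the probability of a ranking.

The statements are due to KBK and Pinelis. The contribution of this paper is the shorter argument, principally the proof of Lemma 1.

### 1.1. Organization of the Paper

Section 2 reviews related work. Section 3 defines the problem and the algorithm and states the equivalence. Section 4 states the performance bound, and Section 5 concludes. Appendix A contains the proofs.

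## 2. Background

### 2.1. Lexicographic Inference

Kohli and Jedidi (2007) and Yee et al. (2007) developed greedy methods for fitting lexicographic rules. Schmitt and Martignon (2006) studied the complexity of a more general problem. KBK introduced the two randomized formulations considered here. Their NP-hardness result is a direct reduction from the linear ordering problem, and we do not revisit it.

### 2.2. Arithmetic and Geometric Means

Let $\sigma^2$ be the variance of the square roots of $N\ge2$ nonnegative numbers. Aldaz (2009) showed that their arithmetic mean exceeds their geometric mean by at least $\sigma^2$. Aldaz (2012) improved this to $N\sigma^2/(N-1)$.

Pinelis (2015) obtained the stronger bound used by KBK, which also depends on the largest of the numbers. His proof has two stages. First, the theory of Tchebycheff–Markoff systems reduces the problem to distributions on two points. Second, he translates the two points and shows that the gap between the means is monotone, using the sign of its third derivative and expansions at infinity. We know of no other published proof. Pinelis also treats general random variables, an upper bound, and exactness, none of which KBK's theorem requires.

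### 2.3. Jensen's Inequality with Proportional Weights

We bound an average of $xf(x)$ by applying Jensen's inequality to $f$ with weights proportional to $x$. This device is known. Merhav (2023) develops it for general products, and a problem solution signed MB (n.d.) applies it to $\ln(1+x)/x$. Abramovich and Persson (2016) use related convex quotients to estimate the Jensen gap of a power series. For the logarithm, the device yields the two-moment Gauss–Radau bound, which Bai and Golub (1997) used for determinants. Pinelis (2015, Remark 1) notes that the largest value may be replaced by any upper bound.

Our step is to choose an upper bound that lies at least one standard deviation above the mean. With this choice, the second stage of Pinelis's proof reduces to the fact that $f$ is increasing, and the two branches of his bound follow together.

## 3. Formulation and the Randomized Algorithm

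### 3.1. Discrete Formulation

Number the levels of all the attributes $1,\dots,n$, and let $S$ be the set of their orderings, called *sequences*. The data are a list $R$ of $N\ge1$ paired comparisons, with repetitions allowed. For a comparison $r$, let $L_1^r$ contain the levels found only in the preferred alternative, and let $L_2^r$ contain those found only in the other. Each attribute on which the alternatives differ contributes one level to each set, so

$$|L_1^r|=|L_2^r|\ge1 .$$

A sequence $s$ gives a *nonreversal* for $r$ if the earliest member of $L_1^r\cup L_2^r$ in $s$ belongs to $L_1^r$. Let $z(s)$ count the nonreversals. The discrete problem is

$$(P_1)\qquad z^*=\max_{s\in S}z(s).$$

### 3.2. Continuous Formulation

Given scores $v\in\mathbb R^n$, the algorithm draws independent standard extreme value errors $\epsilon_j$ and lists the levels in decreasing order of $v_j+\epsilon_j$. Let $\pi_v$ be the distribution of its output.

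For any distribution $\pi$ on $S$, let $p(r)$ be the probability of a nonreversal for $r$. The expected value and the likelihood are

$$E(\pi)=\sum_{s\in S}\pi(s)z(s)=\sum_{r\in R}p(r),\qquad \mathcal L(\pi)=\prod_{r\in R}p(r).$$

For $\pi=\pi_v$, the probability $p(r)$ has the logit form $\sum_{j\in L_1^r}e^{v_j}\big/\sum_{j\in L_1^r\cup L_2^r}e^{v_j}$ used by KBK. Our proofs do not use this expression.

Neither $E$ nor $\mathcal L$ need have a maximizer at finite $v$, and KBK accordingly let the scores diverge in their proofs. To make this precise, let $\Pi$ be the closure of $\{\pi_v:v\in\mathbb R^n\}$ in the probability simplex on $S$. Both functions are continuous, so they attain maxima on the compact set $\Pi$, and these maxima equal their suprema over finite $v$. The expected value problem is

$$(P_2)\qquad \max_{\pi\in\Pi}E(\pi).$$

**Theorem 1** (KBK, Theorem 2). *The set $\Pi$ contains the point mass at every sequence. The optimal value of $P_2$ is $z^*$, and $\pi\in\Pi$ attains it if and only if $\pi$ is supported on optimal solutions of $P_1$. In particular, a sequence solves $P_1$ if and only if its point mass solves $P_2$.*

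## 4. The Bound for Maximum Likelihood

A *maximum likelihood solution* is a maximizer of $\mathcal L$ on $\Pi$. If a finite vector $\hat v$ maximizes the likelihood, then $\pi_{\hat v}$ is such a solution.

For a distribution $\hat\pi$ with nonreversal probabilities $\hat p(r)$, define

$$\hat a=\frac1N\sum_r\hat p(r),\qquad \hat g=\prod_r\hat p(r)^{1/N},\qquad \mu=\frac1N\sum_r\sqrt{\hat p(r)},$$

$$\sigma^2=\frac1N\sum_r\Big(\sqrt{\hat p(r)}-\mu\Big)^2,\qquad \kappa^2=\frac1N\sum_r\Big(\sqrt{\hat p_{\max}}-\sqrt{\hat p(r)}\Big)^2,$$

where $\hat p_{\max}=\max_r\hat p(r)$. The performance ratio is $\phi=E(\hat\pi)/z^*=N\hat a/z^*$.

The following lemma restates the part of Pinelis's inequality that we need, in a form that has no cases.

**Lemma 1.** *Let $y_1,\dots,y_N>0$ have mean $\mu$ and variance $\sigma^2=\frac1N\sum_r(y_r-\mu)^2>0$. Let $D=\max\{\sigma,\ \max_ry_r-\mu\}$ and $t=\sigma^2/D$. Then*

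$$\prod_r y_r^{2/N}\le\mu^2-t^2 .$$

**Theorem 2** (KBK, Theorem 3). *Let $\hat\pi$ be a maximum likelihood solution or, more generally, any distribution on $S$ with $\mathcal L(\hat\pi)\ge\mathcal L(\pi_0)$, where $\pi_0$ corresponds to $v=0$. Then*

$$\phi\ \ge\ K^*\left[\hat g+\min\left\{2\sigma^2,\ \frac{\kappa^2\sigma^2}{\kappa^2-\sigma^2}\right\}\right],$$

*where $\hat g\ge1/2$ and $K^*=N/z^*\ge1$. The minimum is read as zero when $\sigma=0$.*

The more general hypothesis is useful because the log-likelihood need not be concave in $v$, although KBK describe its maximization as a convex problem. For example, take one comparison with $L_1^r=\{1,2\}$ and $L_2^r=\{3,4\}$. Along $v=(\lambda,-\lambda,0,0)$, the likelihood is $\cosh\lambda/(1+\cosh\lambda)$, which has a strict minimum at $\lambda=0$. We therefore make no claim about the time needed to find a global maximum. Theorem 2 applies to every iterate of an ascent method started at $v=0$.

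KBK's corollary also follows.

**Corollary 1.** *If $z^*=N/2$ or $z^*=N$, then every maximum likelihood solution is supported on optimal sequences.*

## 5. Conclusion

KBK's performance bound follows from a symmetry of the model and two properties of one function. Equal scores predict each comparison with probability one half, which gives $\hat g\ge1/2$. The function $-\ln(1-x)/x$ is convex and increasing, which gives the dispersion term. The second step uses nothing about lexicographic rules. It applies to any randomized algorithm whose objective counts satisfied constraints, provided that each constraint is satisfied with positive probability.

## Appendix A. Proofs

**Proof of Theorem 1.** Given $s=(j_1,\dots,j_n)$, set $v_{j_k}=-k\lambda$. The algorithm outputs $s$ whenever $\max_j\epsilon_j-\min_j\epsilon_j<\lambda$, an event whose probability tends to one as $\lambda\to\infty$. Hence $\Pi$ contains the point mass at $s$. For every distribution $\pi$,

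$$z^*-E(\pi)=\sum_{s\in S}\pi(s)\,[z^*-z(s)].$$

The terms are nonnegative, and they all vanish exactly when $\pi$ is supported on optimal sequences. The point mass at an optimal sequence is such a distribution. $\square$

**Proof of Lemma 1.** Put

$$b=\mu+D,\qquad x_r=1-\frac{y_r}{b},\qquad \alpha=\frac{D+t}{b},\qquad \beta=\frac{D-t}{b}.$$

Because $0<y_r\le b$, we have $0\le x_r<1$. Because $\sigma\le D$, we have $t\le D$, and so $0\le\beta\le\alpha$.

The $x_r$ have mean $D/b=(\alpha+\beta)/2$ and mean square $(D^2+\sigma^2)/b^2=\alpha D/b$. Thus $\alpha$ is the average of the $x_r$ under the weights $x_r/\sum_qx_q$. In particular, $\alpha<1$.

The function

$$f(x)=1+\frac x2+\frac{x^2}3+\cdots$$

is convex and increasing on $[0,1)$ because its coefficients are positive. Jensen's inequality with these weights, followed by $f(\alpha)\ge f(\beta)$, gives

$$\frac2N\sum_rx_rf(x_r)\ \ge\ (\alpha+\beta)f(\alpha)\ \ge\ \alpha f(\alpha)+\beta f(\beta).$$

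Since $xf(x)=-\ln(1-x)$, this says that $\prod_r(1-x_r)^{2/N}\le(1-\alpha)(1-\beta)$. Multiplying by $b^2$ gives $\prod_ry_r^{2/N}\le(\mu-t)(\mu+t)$. $\square$

**Proof of Theorem 2.** When $v=0$, every member of $L_1^r\cup L_2^r$ is equally likely to be the earliest. The two sets have equal size, so $p(r)=1/2$ for all $r$. Therefore $\hat g^N=\mathcal L(\hat\pi)\ge\mathcal L(\pi_0)=2^{-N}$. This gives $\hat g\ge1/2$ and shows that every $\hat p(r)$ is positive. Also $0<E(\hat\pi)\le z^*\le N$, so $K^*\ge1$.

Let $\Delta$ denote the minimum in the statement. Since $\phi=K^*\hat a$, it remains to show that $\hat g+\Delta\le\hat a$. If $\sigma=0$, the probabilities are all equal and $\hat g=\hat a$. Otherwise, put $y_r=\sqrt{\hat p(r)}$ and $d=\max_ry_r-\mu>0$. Then $\hat a=\mu^2+\sigma^2$ and $\kappa^2=d^2+\sigma^2$, so

$$\Delta=\sigma^2+\min\{\sigma^2,\ \sigma^4/d^2\}=\sigma^2+t^2,$$

with $t$ as in Lemma 1. That lemma gives

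$$\hat g+\Delta\le(\mu^2-t^2)+(\sigma^2+t^2)=\hat a.\qquad\square$$

**Proof of Corollary 1.** If $z^*=N/2$, then $K^*=2$, and Theorem 2 gives $\phi\ge1$. If $z^*=N$, the point mass at an optimal sequence lies in $\Pi$ and has likelihood one, so every $\hat p(r)=1$. In both cases $E(\hat\pi)=z^*$, and Theorem 1 applies. $\square$
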